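# What Minimum Energy Designs Sample in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimum energy design (MED) represents a posterior distribution by $n$ well-separated points, and it converges to the posterior as $n\to\infty$ in a fixed dimension $p$. However, the designs used in practice have only a few points per dimension. In this article, we find what they converge to when $p$ grows with $n$. For light-tailed targets with independent or Markov coordinates and $\log n=o(p)$, the limiting marginal solves a one-dimensional variational problem. For the standard normal target it is the semicircle law under the product distance and the uniform law under the rectangular distance. Under the Euclidean distance, a nearly normal target can produce a two-level design. We then prove a sharp threshold for every generalized distance with a positive exponent: for light tails and the usual tie-breaking, the true marginals are recovered if and only if $(\log n)/p\to\infty$. Finally, we give a convergence rate, explicit in $n$ and $p$, for well-conditioned log-concave targets with arbitrary dependence.

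## 1 Introduction

Deterministic sampling tries to describe a posterior distribution with far fewer points than a Markov chain would need. The minimum energy design (MED) of Joseph et al. (2015) does this by keeping the points apart while favoring regions of high density. Joseph et al. (2017) generalized it to a family of distances $d_s$ and proved that, for every $s>0$, its limiting distribution on the unit cube is the target.

That theorem fixes the dimension $p$ and lets the number of points $n$ grow. On the other hand, the same authors work with about $100+5p$ points, and they report two effects that the theorem does not predict. The marginals of the MED of a correlated normal distribution are too dispersed, which they explain by solving the two-point problem. Also, normal targets are represented better by $s=2$ than by $s=0$. This leads to the question studied here: *what distribution does an MED represent when $p$ is large, and how large must $n$ be before it is the right one?*

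As an example, take the standard normal target and the rectangular distance ($s=1$). We will show that the marginals of the MED converge to the *uniform* distribution on $[-\sqrt3,\sqrt3]$ whenever $n\to\infty$ subexponentially in $p$. The mean and variance are correct, but the tails are missing. Even with $n=100^p$ points, every coordinate of every point stays in a fixed bounded interval once ties are broken in the usual way. The normal marginals appear exactly when $n^{1/p}\to\infty$.

The existing theory of weighted packing and energy problems holds the dimension fixed; see Borodachov et al. (2007, 2008) and Hardin et al. (2020). For uniform targets, the non-uniformity of distance-based designs is a recognized issue (Vořechovský and Mašek, 2026), and Dette and Pepelyshev (2010) used potential theory to propose arcsine marginals deliberately. Pronzato and Zhigljavsky (2026) found that the best scaling of random quantizers of a cube depends on the growth of $n^{1/p}$. We are not aware of a limit law, a sample size threshold, or a dimension-explicit rate for MEDs.

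Our limit law uses an idea from coding theory: for codes of zero rate, the averaging bound of Plotkin (1960) is matched by random codes (Shannon et al., 1967). This approach stops working at exponential sizes, where even the exponent of the best sphere packing density is unknown. We get around this by comparing the MED with the unknown best packing from both sides, so that its density cancels.

Section 2 recalls the criterion and describes the targets. Section 3 gives the limit law, Section 4 gives the threshold and the rate, and Section 5 discusses what remains open. All proofs are in the supplementary materials.

## 2 Minimum Energy Designs

Let $f=e^{-V}$ be an unnormalized density on $\mathbb R^p$ and let $\mathbf D=\{\mathbf x_1,\dots,\mathbf x_n\}$, where $n,p\ge2$. The generalized distances are
$$d_s(\mathbf x,\mathbf y)=\Big(\frac1p\sum_{l=1}^p|x_l-y_l|^s\Big)^{1/s}\quad(s>0),\qquad d_0(\mathbf x,\mathbf y)=\prod_{l=1}^p|x_l-y_l|^{1/p}.$$
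An $MED_s$ is a design that maximizes
$$\psi(\mathbf D)=\min_{i\ne j}\psi_{ij},\qquad \psi_{ij}=f^{1/(2p)}(\mathbf x_i)f^{1/(2p)}(\mathbf x_j)\,d_s(\mathbf x_i,\mathbf x_j).\tag{1}$$
The Mahalanobis version of Joseph et al. (2017) is (1) in the coordinates $\boldsymbol\Sigma^{-1/2}\mathbf x$.

We call an $MED_s$ *lexicographic* if its increasing list of pair values $\psi_{ij}$ is lexicographically largest. This is the tie-breaking rule of Morris and Mitchell (1995), and it refines the smallest-index rule of Joseph et al. (2017). Only Theorem 4(b) and its consequence need it.

Let $\mu_l$ be the empirical distribution of the $l$th coordinate of the design, and let $\bar\mu=p^{-1}\sum_l\mu_l$. We say that *the marginals converge to $\mu$* if, for every bounded Lipschitz function $\phi$,
$$\frac1p\sum_{l=1}^p\Big|\int\phi\,d\mu_l-\int\phi\,d\mu\Big|\to0 .$$

To let $p$ grow, we need a family of targets. Unless stated otherwise, we take
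$$V(\mathbf x)=\sum_{l=1}^pv(x_l,x_{l+1}),\qquad x_{p+1}=x_1.\tag{2}$$
Here $v$ is continuous and symmetric and, after adding a constant, satisfies
$$c(|a|^\alpha+|b|^\alpha)\le v(a,b)\le C(1+|a|^\alpha+|b|^\alpha)\tag{3}$$
for some $\alpha,c,C>0$. Independent coordinates with density $g\propto e^{-u}$ correspond to $v(a,b)=\{u(a)+u(b)\}/2$.

In general, let $\mathcal K$ be the operator on $L^2(\mathbb R)$ with kernel $e^{-v}$, which is positive, symmetric and square integrable. By Jentzsch's theorem, $\Lambda=\|\mathcal K\|$ is a simple eigenvalue with a positive unit eigenfunction $\varphi$, and every other eigenvalue has smaller modulus. Hence $Z=\int f=\operatorname{tr}\mathcal K^p\sim\Lambda^p$, and the true marginal density tends to $g=\varphi^2$.

## 3 THE LIMITING DISTRIBUTION IN HIGH DIMENSIONS

In this section, we assume that
$$n\to\infty,\qquad p\to\infty,\qquad \log n=o(p).\tag{4}$$
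For a probability distribution $\mu$ with a finite $\alpha$th moment, define
$$L_s(\mu)=\frac1s\log\iint|a-b|^s\,d\mu(a)d\mu(b),\qquad L_0(\mu)=\iint\log|a-b|\,d\mu(a)d\mu(b).$$
Let $T(\mu)$ be the minimum of $E\,v(A,B)$ over all pairs in which both $A$ and $B$ have law $\mu$. For independent coordinates, $T(\mu)=\int u\,d\mu$. Put $J_s=L_s-T$.

**Theorem 1.** *Suppose $0\le s\le2$, $\alpha>s$, and (4) holds. For any sequence of $MED_s$, we have $\log\psi(\mathbf D)\to\max J_s$. The measures $\bar\mu$ are tight, and each of their limit points maximizes $J_s$. If $s<2$, the maximizer is unique and the marginals converge to it.*

For independent coordinates, the true marginal maximizes entropy minus $\int u\,d\mu$. Thus the MED replaces entropy by $L_s$. The two functionals respond in the same way to a change of scale, but not to a change of shape.

### 3.1 Normal Distributions

Consider the autoregressive example of Joseph et al. (2017), standardized to $N(\mathbf 0,\mathbf R)$ with $\mathbf R_{kl}=\rho^{|k-l|}$ and $0\le\rho<1$. Its true marginals are $N(0,1)$. Let $\tau^2=(1+\rho)/(1-\rho)$.

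**Theorem 2.** *Suppose (4) holds for this target. If $0\le s<2$, the marginals of any $MED_s$ converge to the distribution with density proportional to*
$$\{(4-s)\tau^2-a^2\}^{(1-s)/2},\qquad |a|<\tau\sqrt{4-s},\tag{5}$$
*which has variance $\tau^2$. If $s=2$, the average of the $p$ marginal variances converges to $\tau^2$.*

When $\rho=0$, (5) is the semicircle law on $[-2,2]$ for $s=0$ and the uniform law on $[-\sqrt3,\sqrt3]$ for $s=1$. These beta laws are known as equilibria of one-dimensional interaction energies (Saff and Totik, 1997; Carrillo and Huang, 2017; Frank, 2022). What is new is that they are the marginals of a maximin design.

The theorem agrees with both effects mentioned in the introduction. First, the overdispersion of the two-point design persists at all subexponential sizes. For $\rho=0.9$, the limiting variance is 19 times too large. Whitening with the true covariance reduces the problem to $\rho=0$ and removes this inflation. Second, every $s<2$ then forces a wrong shape on the whitened marginals. In contrast, $J_2$ is maximized by every centered law of variance one, including the normal.

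### 3.2 Non-normal Distributions

The indifference of the Euclidean criterion to shape is special to the normal distribution.

**Theorem 3.** *Suppose the coordinates are independent with density $g$, and (4) holds.*

*(a) If $s=2$ and $g(a)\propto e^{-|a|^\alpha}$ with $\alpha>2$, then $\bar\mu$ converges to the law with mass $1/2$ at each of $\pm\alpha^{-1/\alpha}$.*

*(b) If $s=1$ and $g$ is the logistic density, then the marginals converge to $g$.*

In part (a), the MED becomes a two-level design however close $\alpha$ is to 2. The true covariance is a multiple of the identity, so using it in the Mahalanobis distance changes nothing. Part (b) is a borderline case, $\alpha=s$, in which the target is matched to the distance. Its proof shows that (1) then controls the energy distance of the marginals, which is the criterion behind support points (Mak and Joseph, 2018).

## 4 THE NUMBER OF POINTS NEEDED

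### 4.1 A Sharp Threshold

**Theorem 4.** *Let $s>0$ and let the target satisfy (2) and (3).*

*(a) If $\alpha\ge s$, $p\to\infty$ and $(\log n)/p\to\infty$, then the marginals of any $MED_s$ converge to $g$.*

*(b) If $\alpha>s$, there is a constant $C$, independent of $n$ and $p$, such that every lexicographic $MED_s$ satisfies*
$$\max_{i,l}|x_{il}|\le C\,n^{s/\{(\alpha-s)p\}}.$$

*Consequently, if $\alpha>s$ and $p\to\infty$, the marginals of a lexicographic $MED_s$ converge to the true marginal if and only if $(\log n)/p\to\infty$.*

The equivalence covers the standard normal target for every $0<s<2$, and the Euclidean criterion for every $\alpha>2$. Theorem 3(b) shows that it can fail when $\alpha=s$.

### 4.2 A Rate of Convergence

The chain structure in (2) is not needed for a positive result. Let $\mathcal P_n$ be the empirical distribution of the design and $\mathcal P$ the target. The Wasserstein distance $W_1(\mathcal P_n,\mathcal P)$ is the largest integration error over functions that are 1-Lipschitz in the Euclidean norm.

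**Theorem 5.** *Let $V$ be any twice continuously differentiable function with $\kappa^{-1}\mathbf I\preceq\nabla^2V\preceq\kappa\mathbf I$. For all $n,p\ge2$, every $MED_2$ satisfies*
$$W_1(\mathcal P_n,\mathcal P)\le C\sqrt{\gamma\log(e+1/\gamma)},\qquad \gamma=p\,n^{-1/p},$$
*where $C$ depends only on $\kappa$.*

The average $W_1$ error of the marginals is at most $W_1(\mathcal P_n,\mathcal P)/\sqrt p$. It is therefore $O(n^{-1/(2p)})$ up to the logarithmic factor, uniformly in the dimension.

## 5 CONCLUSIONS

This article identified the distribution that an MED represents at subexponential sample sizes. For light-tailed targets, it also showed that the classical limit takes over exactly when $n$ is superexponential in $p$. Thus marginal quantiles read directly from a high-dimensional MED can be systematically wrong, and exact optimization does not cure this. The results support the suggestion of Joseph et al. (2017) to follow the MED with a surrogate model and MCMC.

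Several questions remain. For a correlated normal target with $s=2$, we have shown failure at subexponential sizes and success at superexponential sizes, but we have not decided the case $n=e^{Rp}$ for large fixed $R$. Theorem 4 does not cover $s=0$, and we do not claim that the exponent in Theorem 5 is optimal. Finally, our results concern exact maximizers of (1), and a greedy algorithm may behave differently.

## SUPPLEMENTARY MATERIALS

Below, $\psi$ is the optimal value of (1). The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $p$. All our targets satisfy, with $\alpha\ge s$,
$$V(\mathbf x)\ge c\sum_l|x_l|^\alpha,\qquad V\le Cp\ \text{ on }[-1,1]^p.\tag{6}$$
For Theorem 5, this holds with $\alpha=2$ after translating so that $\min V=V(\mathbf 0)=0$.

If $V^*$ is the largest value of $V$ on a design, then $d_s\le d_\alpha$ and (6) give
$$\psi(\mathbf D)\le C(V^*/p)^{1/\alpha}e^{-V^*/(2p)}.\tag{7}$$
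Hence $\psi\le C$, and optimal and lexicographic designs exist by compactness.

### S1. Proof of Theorem 1

**Lemma 1.** *Under (2)–(4) with $\alpha\ge s$, we have $\liminf\log\psi\ge\sup J_s$.*

*Proof.* Let $J_s(\mu)>-\infty$ and let $(A,B)$ attain $T(\mu)$. Replace $A$ by $A1\{|A|\le M\}+\eta U$, with $U$ independent and uniform on $[-1,1]$. Do the same to $B$ with an independent copy $U'$.

Let $M\to\infty$ and then $\eta\to0$. Then $Ev(A,B)$ tends to $T(\mu)$ by (3) and dominated convergence. The lower limit of $L_s$ is at least $L_s(\mu)$ by Fatou's lemma. For $s=0$, Fatou's lemma is applied to $E\log|t+\eta(U-U')|$. This function is bounded below for fixed $\eta$, is at least $\log|t|-C$, and tends to $\log|t|$.

So it suffices to attain $L_s(\mu)-Ev(A,B)$ when the common law $\mu$ of $A$ and $B$ has a bounded density with compact support. Split the coordinates into blocks of length $m$ and one shorter block. Generate $n$ independent points, filling each block independently with a stationary Markov chain whose consecutive pairs have the law of $(A,B)$.

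The terms of $V$ that join blocks contribute at most $C(p/m+1)$. The other terms form a sum of independent bounded block variables. For two points, $\sum_l|x_l-y_l|^s$ is also such a sum. For $s=0$ we use $\sum_l\log|x_l-y_l|$. Its block variables have exponential moments near zero, by Hölder's inequality and $E|x_l-y_l|^{-1/2}<\infty$.

By Chernoff's bound, each of these sums is within $\epsilon p$ of its mean except with probability $e^{-c(\epsilon,m)p}$ for large $p$. There are only $e^{o(p)}$ sums, so some design satisfies all these bounds. Let $\epsilon\to0$ and $m\to\infty$. ∎

For a signed measure $\nu$ with Fourier transform $\hat\nu$, write
$$I_r(\nu)=\iint|a-b|^rd\nu(a)d\nu(b),\qquad\|\nu\|^2=\int|\hat\nu(\xi)|^2(1+|\xi|)^{-3}d\xi .$$
This norm metrizes weak convergence of probability measures. For $0<r<2$,
$$|t|^r=c_r\int\frac{1-\cos t\xi}{|\xi|^{1+r}}\,d\xi,\qquad c_r=\frac{\Gamma(1+r)\sin(\pi r/2)}{\pi}.$$
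Hence every $\nu$ of total mass zero with a finite $r$th moment satisfies
$$I_r(\nu)\le-c_r\|\nu\|^2.\tag{8}$$
This also holds for $r=2$, where $c_2=0$ and $I_2(\nu)=-2(\int a\,d\nu)^2$.

Let $\Delta=p^{-1}\sum_l\|\mu_l-\bar\mu\|^2$. Since $p^{-1}\sum_lI_r(\mu_l)=I_r(\bar\mu)+p^{-1}\sum_lI_r(\mu_l-\bar\mu)$, we get
$$\frac1r\log\Big\{\frac1p\sum_lI_r(\mu_l)\Big\}\le L_r(\bar\mu)-\frac{c_r\Delta}{rI_r(\bar\mu)}.\tag{9}$$

Take $r=s$ if $s>0$, and any $0<r<\min(\alpha,1)$ if $s=0$. Averaging $\log\psi_{ij}$ over all pairs, and using $d_s\le d_r$ and Jensen's inequality, gives
$$\log\psi\le\frac1r\log\Big\{\frac n{n-1}\cdot\frac1p\sum_lI_r(\mu_l)\Big\}-\frac1{np}\sum_iV(\mathbf x_i).\tag{10}$$
The empirical law of the pairs $(x_{il},x_{i,l+1})$ has both marginals equal to $\bar\mu$. So the last average in (10) is at least $T(\bar\mu)$.

Let $m_\alpha=\int|a|^\alpha d\bar\mu$. Then $L_r(\bar\mu)\le C+\alpha^{-1}\log m_\alpha$ and $T(\bar\mu)\ge cm_\alpha$. Since $\log\psi$ is bounded below by Lemma 1, $m_\alpha$ is bounded and the measures $\bar\mu$ are tight.

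Take any subsequence along which $\bar\mu\to\mu$, $\Delta\to\Delta_\infty$ and $\log\psi$ converges. Then $I_r(\bar\mu)\to I_r(\mu)$ because $r<\alpha$. Also $\liminf T(\bar\mu)\ge T(\mu)$, because the optimal couplings are tight and $v$ is continuous and nonnegative. Therefore $I_r(\mu)>0$ and
$$\sup J_s\le\lim\log\psi\le L_r(\mu)-T(\mu)-\frac{c_r\Delta_\infty}{rI_r(\mu)}.$$
If $s=0$, let $r\downarrow0$. Then $L_r(\mu)\downarrow L_0(\mu)$, which is finite by this display. So $I_r(\mu)\to1$, while $c_r/r\to1/2$.

In all cases, $\mu$ maximizes $J_s$ and $\log\psi\to\max J_s$. If $s<2$, we also get $\Delta_\infty=0$. Applying (9) to two maximizers, with $r\downarrow0$ if $s=0$, and using the convexity of $T$ shows that their midpoint is strictly better unless they coincide. Thus for $s<2$ the maximizer $\mu$ is unique and $p^{-1}\sum_l\|\mu_l-\mu\|^2\to0$. This gives the convergence of the marginals. ∎

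### S2. Proof of Theorem 2

Take
$$v(a,b)=\frac{(1+\rho^2)(a^2+b^2)-4\rho ab}{4(1-\rho^2)}.$$
Then $T(\mu)=m_2/(2\tau^2)$, where $m_2=\int a^2d\mu$, and it is attained by $A=B$.

The actual potential $\mathbf x'\mathbf R^{-1}\mathbf x/2$ differs from (2) by a quadratic form in $(x_1,x_p)$. This form is bounded in the construction of Lemma 1, so that lemma still holds. The eigenvalues of $\mathbf R$ are at most its largest row sum, which is at most $\tau^2$. So the last average in (10) is still at least $T(\bar\mu)$, and the proof of Theorem 1 applies when $s<2$.

For $s=2$, let $\bar\sigma^2$ be the average marginal variance. Lemma 1 and (10) give
$$\tfrac12\log(2\tau^2)-\tfrac12-o(1)\le\tfrac12\log(2\bar\sigma^2)-\bar\sigma^2/(2\tau^2),$$
which forces $\bar\sigma^2\to\tau^2$.

It remains to maximize $J_s$ for $s<2$. First let $s\ne0,1$. For $a\ge0$, $a\neq 1$, consider
$$F(z)=(z-a)^{s-1}(z-1)^{(1-s)/2}(z+1)^{(1-s)/2}$$
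with principal branches. It extends analytically outside $[-1,\max(1,a)]$, and $F(z)=1+(1-s)a/z+O(z^{-2})$ at infinity. Its singularities are integrable. Shrinking a large circle onto the cut gives
$$\int\operatorname{Im}F(b+i0)\,db=-\pi(1-s)a.$$
The imaginary part is $\cos(\pi s/2)\operatorname{sgn}(b-a)|F|$ on $(-1,1)$. If $a>1$, it is $-\sin(\pi s)|F|$ on $(1,a)$. Hence
$$\int_{-1}^1\operatorname{sgn}(a-b)|F(b)|\,db+2\sin\frac{\pi s}2\int_1^{\max(1,a)}|F(b)|\,db=\frac{\pi(1-s)}{\cos(\pi s/2)}\,a.$$

Let $\beta_s$ have density proportional to $(1-b^2)^{(1-s)/2}$ on $(-1,1)$. Its variance is $1/(4-s)$. The first integral above is a positive multiple of the derivative of the even function $P(a)=\int|a-b|^sd\beta_s(b)$. So $P(a)\le P(0)+C_sa^2$ for a constant $C_s$, with equality on $[-1,1]$.

If $\mu$ has the same second moment as $\beta_s$, then (8) gives
$$I_s(\mu)\le2\int P\,d\mu-I_s(\beta_s)\le I_s(\beta_s).$$
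By scaling, every $\mu$ satisfies
$$L_s(\mu)\le L_s(\beta_s)+\tfrac12\log\{(4-s)m_2\},$$
with equality for dilations of $\beta_s$. This extends to $s=0$ and $s=1$ by taking limits in $s$. Finally, $\frac12\log m_2-m_2/(2\tau^2)$ is largest at $m_2=\tau^2$. So (5) maximizes $J_s$, and it is the only maximizer by Theorem 1. ∎

### S3. Proof of Theorem 3

(a) With $m_\alpha=\int|a|^\alpha d\mu$, we have
$$J_2(\mu)=\tfrac12\log\{2\operatorname{var}(\mu)\}-m_\alpha\le\tfrac12\log2+\alpha^{-1}\log m_\alpha-m_\alpha .$$
Equality holds exactly when $\mu$ has mean zero and $|a|$ is constant. The right side is largest at $m_\alpha=1/\alpha$. So the stated law is the unique maximizer, and Theorem 1 applies.

(b) Here $u(a)=-\log g(a)=2\log\{2\cosh(a/2)\}$. We have $u(a)=\int|a-b|g(b)\,db$, because both sides have derivative $\tanh(a/2)$ and equal $|a|+o(1)$ at infinity. Also $I_1(g)=\int ug=2$, so $J_1(g)=\log2-2$. By (8),
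$$2\int u\,d\mu_l=I_1(\mu_l)+2-I_1(\mu_l-g)\ge I_1(\mu_l)+2+c_1\|\mu_l-g\|^2 .$$
Substitute this in (10) and use $\log t-t/2\le\log2-1$. We obtain
$$\log\psi\le J_1(g)+o(1)-\frac{c_1}{2p}\sum_l\|\mu_l-g\|^2 .$$
By Lemma 1, the last term tends to zero. ∎

### S4. Two Packing Lemmas

Let $s>0$ and $\mathcal B=\{\mathbf x:d_s(\mathbf x,\mathbf 0)<1\}$. Then
$$2^p\le\operatorname{vol}\mathcal B\le e^p\int e^{-\sum_l|x_l|^s}d\mathbf x= C^p.$$
A set is *$\delta$-separated* if all its $d_s$-distances are at least $\delta$. Let $N(L)$ be the largest size of a 1-separated subset of $[0,L]^p$, and put $\Theta=\limsup_{L\to\infty}N(L)/L^p$.

The distance $d_s$ satisfies the triangle inequality up to a constant factor. So small multiples of $\mathcal B$ centered at 1-separated points are disjoint, which gives $\Theta\le C^p$. The first lemma is a standard averaging and exchange argument.

**Lemma 2.** *(i) Every bounded measurable set $A$ contains a $\delta$-separated set with at least $\Theta\delta^{-p}\operatorname{vol}A$ points.*

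*(ii) Every finite $\delta$-separated set $S$ satisfies $|S|\le\Theta\delta^{-p}\operatorname{vol}(S+\delta\mathcal B)$.*

*Proof.* Take $\delta=1$, let $Q$ attain $N(L)$, and let $L\to\infty$ with $p$ fixed.

(i) The function $\mathbf z\mapsto|Q\cap(A+\mathbf z)|$ has integral $N(L)\operatorname{vol}A$ and vanishes outside a set of volume $(1+o(1))L^p$. Choose a translate at which it is largest.

(ii) Suppose $S+\mathbf z\subset[0,L]^p$. Deleting the points of $Q$ in $S+\mathbf z+\mathcal B$ and inserting $S+\mathbf z$ gives a 1-separated set. By maximality, $|Q\cap(S+\mathbf z+\mathcal B)|\ge|S|$. Integrating over these $\mathbf z$ gives $N(L)\operatorname{vol}(S+\mathcal B)\ge(1-o(1))L^p|S|$. ∎

Taking a single point in (ii) shows that $\Theta\ge C^{-p}$.

**Lemma 3.** *Under (6), there is an integer $K$, independent of $n$ and $p$, such that every $MED_s$ has the following properties.*

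*(i) $n\ge\Theta\psi^{-p}Z/(2Kp)$.*

*(ii) For each integer $k\ge Kp$, at most $ne^{-k/3}$ points have $k\le V<k+1$.*

*(iii) $cn^{-1/p}\le\psi\le Cn^{-1/p}$.*

*Proof.* If $\psi'>\psi$, a $\psi'e^{t/p}$-separated subset of $\{V\le t\}$ has all pair values above $\psi$. So it has fewer than $n$ points, and Lemma 2(i) gives
$$n\ge\Theta\psi^{-p}e^{-t}\operatorname{vol}\{V\le t\}\quad\text{for all }t.\tag{11}$$
Taking $t=Cp$ shows that $\Theta\psi^{-p}\le C^pn$. This proves the lower bound in (iii).

Next, $Z=\int_0^\infty e^{-t}\operatorname{vol}\{V\le t\}\,dt$. By (6), $Z\ge e^{-Cp}$ and $\operatorname{vol}\{V\le t\}\le\{C(t/p)^{1/\alpha}\}^p$. For large $K$, the range $t>Kp$ therefore contributes at most $Z/2$. Now (11) gives (i).

Let $S$ be the set in (ii), and suppose it is nonempty. The function $t^{1/\alpha}e^{-t/2}$ decreases for $t\ge K$ when $K$ is large. So (7) gives $\delta:=\psi e^{k/(2p)}\le C(k/p)^{1/\alpha}$. The set $S$ is $\delta$-separated, and $S+\delta\mathcal B\subset C(k/p)^{1/\alpha}\mathcal B$. By Lemma 2(ii),
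$$|S|\le ne^{-k/2}\{C(k/p)^{1/\alpha}\}^p\le ne^{-k/3}$$
if $K$ is large enough.

By (ii), at least $n/2$ points have $V<Kp$. They are $\psi$-separated and $\psi\le C$. Lemma 2(ii) gives $n/2\le C^p\psi^{-p}$, which completes (iii). ∎

### S5. Proof of Theorem 4

**(a)** Fix $\eta>0$ and a bounded Lipschitz $\phi$ with $\int\phi g=0$. Let $\epsilon_l=\pm1$ be the sign of $\int\phi\,d\mu_l$, and put $\Phi(\mathbf x)=\sum_l\epsilon_l\phi(x_l)$. The design average of $\Phi$ is $\sum_l|\int\phi\,d\mu_l|$. So it suffices to show that the fraction of points with $\Phi\ge2\eta p$ tends to zero.

For $\lambda\ge1$, define
$$v_\lambda(a,b)=\inf_{a',b'}\{v(a',b')+\lambda|a-a'|^s+\lambda|b-b'|^s\},$$
and let $V_\lambda$ be the corresponding sum (2). Then $v_\lambda\uparrow v$ as $\lambda\to\infty$, and $e^{-v_1}$ is square integrable by (3). Hence $e^{-v_\lambda}\to e^{-v}$ in Hilbert–Schmidt norm.

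Consider the four kernels
$$\exp\{\pm t\phi(a)/2-v(a,b)\pm t\phi(b)/2\}.$$
The top singular value of $\mathcal K$ is simple, and its first-order perturbation is a multiple of $\int\phi\varphi^2=0$. So these kernels have operator norms $\Lambda+O(t^2)$. Choose $t>0$ small and then $\lambda$ large, so that all four norms are at most $\Lambda e^{t\eta/2}$ when $v$ is replaced by $v_\lambda$.

The integral of $e^{t\Phi-V_\lambda}$ is the trace of a product of $p$ such operators. Bounding two factors in Hilbert–Schmidt norm and the others in operator norm gives
$$\int e^{t\Phi-V_\lambda}\le C\Lambda^pe^{t\eta p/2}.\tag{12}$$

By Lemma 3(ii), we may ignore the points with $V\ge Kp$. For $0\le k<Kp$, let $S_k$ consist of the design points with $k\le V<k+1$ and $\Phi\ge2\eta p$. This set is $\delta_k$-separated with $\delta_k=\psi e^{k/p}$. By Lemma 3(iii), $\delta_k\le Cn^{-1/p}\to0$.

If $\mathbf x\in S_k$ and $\mathbf z\in\mathbf x+\delta_k\mathcal B$, then $\sum_l|z_l-x_l|^s=o(p)$ uniformly. For large $p$, this implies $\Phi(\mathbf z)\ge\eta p$ and $V_\lambda(\mathbf z)\le k+o(p)$. By (12),
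$$\operatorname{vol}(S_k+\delta_k\mathcal B)\le\Lambda^pe^{k-t\eta p/2+o(p)}.$$
Lemma 2(ii), Lemma 3(i) and $Z\sim\Lambda^p$ now give
$$|S_k|\le\Theta\psi^{-p}\Lambda^pe^{-t\eta p/2+o(p)}\le ne^{-t\eta p/2+o(p)}.$$
The unknown packing density $\Theta$ has cancelled. Summing over the $Kp$ values of $k$ proves (a).

**(b)** Let $M$ be the largest absolute entry of the design, and let it occur in the point $\mathbf x$. With the constants of (3), put $\theta=\{c/(2C)\}^{1/\alpha}$. Take the maximal cyclic run of coordinates of $\mathbf x$ that contains this entry and on which $|x_l|>\theta M$. Let $k$ be its length, and set these coordinates to zero to obtain $\mathbf x'$.

At most $k+1$ terms of $V$ are affected. Before the change, they sum to at least $cM^\alpha+ck\theta^\alpha M^\alpha$. After the change, they sum to at most $C(k+1)+2C\theta^\alpha M^\alpha$. Hence, if $M$ exceeds a constant,
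$$V(\mathbf x)-V(\mathbf x')\ge c'kM^\alpha$$
for a constant $c'>0$.

Let $\mathbf y$ be any other design point, and let $q\ge\psi$ be its pair value with $\mathbf x$, so that
$$d_s^s(\mathbf x,\mathbf y)=q^s\exp[s\{V(\mathbf x)+V(\mathbf y)\}/(2p)].$$
Replacing $\mathbf x$ by $\mathbf x'$ lowers the left side by at most $k(2M)^s/p$. Since $V\ge0$, it lowers the right side, with $q$ held fixed, by at least $\psi^ssc'kM^\alpha/(2p)$.

If $M^{\alpha-s}>2^{s+1}/(sc'\psi^s)$, every pair value involving $\mathbf x$ therefore increases strictly, and the others are unchanged. This is impossible for a lexicographic design. The bound in (b) follows from $\psi\ge cn^{-1/p}$.

Finally, if $(\log n)/p$ is bounded along a subsequence, then (b) confines all the marginals to a fixed interval along it. They cannot converge to $g$, which is positive everywhere. ∎

### S6. Proof of Theorem 5

By Lemma 3(iii), we may redefine $\gamma=p\psi$. By Lemma 3(ii), the design average of the Euclidean norm $|\mathbf x|$ is at most $C\sqrt p$, and the same holds under $\mathcal P$. So the theorem is immediate unless $\psi$ is below a small constant, which we now assume.

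Let $E$ denote expectation under $\mathcal P$, and put
$$U=V/p,\qquad \ell=\sqrt p\,\psi e^U,\qquad b=\gamma(1+\sqrt U)e^U,\qquad w=\gamma+\sqrt\gamma .$$
Here $\ell$ is the local Euclidean spacing. Both $|\mathbf x|$ and $|\nabla V|$ are at most $C\sqrt V$, so $\ell|\nabla V|\le Cb$.

Convexity gives $V((1-\theta)\mathbf x)\le(1-\theta)V(\mathbf x)$, and hence $Ee^{\theta V}\le(1-\theta)^{-p}$ for $0<\theta<1$. With $\theta=7/(4p)$, we get $Ee^{7U/4}\le64$. Therefore $(Eb^{3/2})^{2/3}\le C\gamma$.

**Step 1: a lower bound on $n$.** Let $w'=C_0w$ for a constant $C_0$ chosen below. We may assume $w'\le p$, since $\psi$ is small. Let $t_k=\zeta+kw'$ for $k\in\mathbb Z$, with $\zeta$ uniform on $[0,w')$, and define
$$A_k=\{\mathbf x:\ t_{k-1}+2\ell(\mathbf x)|\nabla V(\mathbf x)|<V(\mathbf x)\le t_k\}.$$
For $\psi<\psi'<2\psi$, use Lemma 2(i) to choose a $\psi'e^{t_k/p}$-separated subset of each $A_k$.

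If $\mathbf x\in A_k$ and $V(\mathbf y)\le t_{k-1}$, convexity gives $|\mathbf x-\mathbf y|>2\ell(\mathbf x)$. So all pair values in the union of the chosen sets are at least $\psi'$, and the union has fewer than $n$ points.

A given $\mathbf x$ lies outside $\bigcup_kA_k$ with probability at most $Cb(\mathbf x)/w'$. Averaging over $\zeta$ and letting $\psi'\downarrow\psi$, we obtain
$$n\ge\Theta\psi^{-p}Ze^{-w'}(1-C\gamma/w')\ge\Theta\psi^{-p}Ze^{-Cw}.\tag{13}$$
The last step holds for large $C_0$, because $\gamma/w\le\min(1,w)$.

**Step 2: an upper bound on design averages.** Call a design point *central* if $U\le K+1+\frac45\log_+(1/\gamma)$. Lemma 3(ii) and $p\ge2$ give
$$\frac1n\sum_{\text{noncentral}}\sqrt{V(\mathbf x_i)}\le C\min(1,\sqrt\gamma).\tag{14}$$

A central point has $b(\mathbf x)\le C\max(1,\gamma)\le Cp$. If $|\mathbf z-\mathbf x|\le\ell(\mathbf x)$, then $\sqrt p\,|\mathbf z-\mathbf x|\le b(\mathbf x)$ and
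$$|V(\mathbf z)-V(\mathbf x)|\le Cb(\mathbf x)+Cb(\mathbf x)^2/p\le Cb(\mathbf x).$$
In particular, $|U(\mathbf z)-U(\mathbf x)|\le C$, so $b(\mathbf x)\le Cb(\mathbf z)$. Thus both $\sqrt p\,|\mathbf z-\mathbf x|$ and $|V(\mathbf z)-V(\mathbf x)|$ are at most
$$\beta(\mathbf z):=C\min\{b(\mathbf z),\max(1,\gamma)\}.$$

For a continuous $h\ge0$, let $h^*(\mathbf z)$ be its maximum within distance $\beta(\mathbf z)/\sqrt p$ of $\mathbf z$. Now take $t_k=\zeta+kw$ with $\zeta$ uniform on $[0,w)$. The set $S_k$ of central points with $t_k\le V<t_{k+1}$ is $\psi e^{t_k/p}$-separated. Apply Lemma 2(ii) to $S_k\cap\{h>y\}$ and integrate over $y>0$. This gives
$$\sum_{S_k}h\le\Theta\psi^{-p}e^{-t_k}\int h^*\,1\{V-\beta-w<t_k\le V+\beta\}\,d\mathbf z .$$
Sum over $k$, average over $\zeta$, and use (13). The result is
$$\frac1n\sum_{\text{central}}h(\mathbf x_i)\le e^{Cw}E\{h^*e^\beta(1+2\beta/w)\}.\tag{15}$$

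**Step 3: Lipschitz functions.** Let $\phi$ be 1-Lipschitz with $E\phi=0$. Since $\nabla^2V\succeq\kappa^{-1}\mathbf I$, we have $Ee^{\lambda\phi}\le e^{\kappa\lambda^2/2}$ for all real $\lambda$ (Ledoux, 2001, Chapter 5). At noncentral points, $1+|\phi|\le C\sqrt V$, so (14) controls their contribution.

Suppose $\gamma\ge1$, and take $h=e^{\sqrt\gamma\phi}$. Then $\beta\le C\gamma$ and $w\le2\gamma$. Also $h^*\le e^{C\gamma}h$, because $\gamma\le Cp$. So the right side of (15) is at most $e^{C\gamma}$. Apply Jensen's inequality to $\phi$ times the indicator of the central points, and add (14). This bounds the design average of $\phi$ by $C\sqrt\gamma$.

Suppose $\gamma<1$, and take $h=(\phi+M)_+$ with $M=C\sqrt{\log(e/\gamma)}$. The concentration bound gives $Eh\le M+\gamma$ and $(Eh^3)^{1/3}\le CM$. Moreover,
$$\beta\le C,\qquad h^*\le h+\beta,\qquad e^\beta(1+2\beta/w)\le1+C\beta/\sqrt\gamma .$$
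By Hölder's inequality and $(E\beta^{3/2})^{2/3}\le C\gamma$, the right side of (15) is at most $M+CM\sqrt\gamma$. The noncentral points add at most $CM\sqrt\gamma$ by (14). Since $\phi+M\le h$, the design average of $\phi$ is at most $CM\sqrt\gamma$.

Taking the supremum over $\phi$ proves the theorem. ∎
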